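# Top Ranking with a Bounded Number of Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking at the top asks for a scoring function that puts many positive instances ahead of every negative one. The TopPush algorithm of Li, Jin and Zhou costs $O(ND)$ per iteration for $N$ instances with $D$ features, and for data with margin $\gamma$, random projection gives $D=O(\gamma^{-2}\log N)$. We study how far $D$ can be reduced when only an $\varepsilon$ fraction of the positives must reach the top. For every $\alpha>0$, we construct data-independent features that achieve $\varepsilon=N^{-\alpha}$ in a dimension independent of $N$. We also prove lower bounds for all features computed without labels. For unimodal functions of a linear score, the optimal dimension is $K=\log N/(\gamma^2\log(1/\varepsilon))$, up to a factor of order $\log K$. For linear rankers it lies between $\Omega(K)$ and $O(K^2\log^2K)$. The convex loss of TopPush admits no such trade-off: in the worst case it stays near its trivial value until $D=\Omega(\gamma^{-2}\log N)$.

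## 1 Introduction

In bipartite ranking, a scoring function should put positive instances ahead of negative ones, and in retrieval the head of the list matters most. Li, Jin and Zhou [1] measure success by the fraction of positives that beat the highest negative. Their TopPush algorithm minimizes a convex surrogate of this criterion, and one iteration takes time proportional to the number of instances times the number of features. For kernels, they suggest first passing to Nyström or random Fourier features. The cost is then linear in the number of instances $N$ only if the number of features need not grow with $N$. Random projection preserves a margin $\gamma$ with $O(\gamma^{-2}\log N)$ features [2, 3], which brings back the logarithmic factor that TopPush saves over methods based on sorting.

Earlier lower bounds on the dimension fall mainly into two groups. The first requires the features to preserve distances [4] or a margin [5]. The second bounds the sign-rank, and so requires only correct signs, through large rectangles [6] or topology [7, 8]. Both ask the features to serve all instances. A ranker at the top may abandon most positives as long as it makes no mistake on the negatives, and these results do not say how much that freedom is worth.

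In this paper, we show that the governing quantity is the ratio $\log N/\log(1/\varepsilon)$, where $\varepsilon$ is the fraction of positives to be placed at the top. In particular, for fixed $\gamma$ and $\alpha$, a *bounded* number of features lets a linear ranker place an $N^{-\alpha}$ fraction there. We complement this construction with lower bounds that allow the features to be nonlinear, of unlimited precision, and fitted to the whole unlabeled dataset. We also show that the surrogate used by TopPush cannot benefit from the saving.

Section 2 defines the problem. Section 3 presents the construction and the lower bounds, and Section 4 proves them. Section 5 discusses what remains open.

## 2 Bipartite Ranking: Dimension vs Accuracy at the Top

Let $X=\{x_1,\dots,x_N\}$ lie in the unit ball of $\mathbb R^d$, where $d$ is arbitrary. A labeling $S$ splits $X$ into a set $S_+$ of $m\ge1$ positives and a set $S_-$ of $n\ge1$ negatives. For a ranker $f$, put $b_f=\max_{x\in S_-}f(x)$. The accuracy at the top and the TopPush loss are
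$$
\mathrm{Top}(f;S)=\frac1m\sum_{x\in S_+}\mathbb I\big(f(x)>b_f\big),\qquad
\mathcal L^\ell(f;S)=\frac1m\sum_{x\in S_+}\big[1+b_f-f(x)\big]_+^2 .
$$
We have $\mathrm{Top}\ge1-\mathcal L^\ell$, and the zero ranker has $\mathcal L^\ell=1$.

We call $S$ **$(\gamma,\eta)$-rankable** if, for some unit vector $w$, the score $w^\top x$ puts every positive above every negative, and puts all but an $\eta$ fraction of the positives at least $\gamma$ above the highest negative. The positives that clear this margin are called *safe*.

A **feature map** $\phi:X\to\mathbb R^D$ is chosen without seeing the labels, as when one collection serves many queries. We consider two classes of rankers on it.

- A **linear** ranker is $v^\top\phi(x)$.
- A **unimodal** ranker is $h(v^\top\phi(x))$, where every set $\{z:h(z)>b\}$ is an interval.

Linear rankers are unimodal. So is $-(v^\top\phi(x)-t)^2$, which up to an additive constant is also a linear ranker on the $D(D+3)/2$ monomials of degree one and two in $\phi$.

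Throughout, logarithms are natural and $c,C,C_0$ are positive absolute constants. Our baseline is the following standard consequence of the Johnson–Lindenstrauss lemma [2, 3].

**Proposition 1.** *Let $0<\gamma\le1/2$ and $k\ge k_0:=\lceil C_0\gamma^{-2}\log N\rceil$, and let $A\in\mathbb R^{k\times d}$ have independent $\mathcal N(0,1/k)$ entries. For any unit vector $w$, with probability at least $1-1/N$,*
$$
\|Aw\|\le2,\qquad \|Ax_j\|\le2,\qquad |(Aw)^\top Ax_j-w^\top x_j|\le\gamma/8\quad\text{for all }j. \tag{1}
$$

If $S$ is $(\gamma,\eta)$-rankable through $w$, then (1) shows that the ranker $(2/\gamma)(Aw)^\top Ax$ has $\mathrm{Top}\ge1-\eta$ and $\mathcal L^\ell\le3\eta$.

## 3 Features for Optimizing Top Accuracy

We first present features that beat this baseline when $\varepsilon$ is small, and then the limits that apply to all feature maps.

### 3.1 Construction in Bounded Dimension

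**Theorem 1.** *Let $0<\gamma\le1/2$ and $D\ge\gamma^{-2}$. There is a random map $\phi:\mathbb R^d\to\mathbb R^D$, whose distribution depends only on $d,N,\gamma,D$, with the following property. For every $(\gamma,\eta)$-rankable $S$ of size $N$, with probability at least $1-1/N$, some ranker $f(x)=-(v^\top\phi(x)-t)^2$ satisfies*
$$
\mathrm{Top}(f;S)\ \ge\ (1-\eta)\,N^{-C\log D/(\gamma^2D)} .
$$

Consequently, for $0<\alpha\le1$, accuracy $(1-\eta)N^{-\alpha}$ is achieved by a unimodal ranker on
$$
D=O\!\left(\frac{1}{\alpha\gamma^2}\log\frac1{\alpha\gamma}\right)
$$
features, and by a linear ranker on $D(D+3)/2$ features. Neither number depends on $N$ or $d$. Infinite precision is not needed: for fixed $\alpha$ and $\gamma$, each feature can be stored in $O(\log N)$ bits.

The construction splits a random projection into $D$ blocks and rounds each block to a single algebraic integer. The original score is then encoded in the trace of an inner product of length $D$. This inner product takes few values, so many safe positives share one value, and no negative has that value.

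Packing an inner product into a few large numbers and squaring the resulting equation is an idea of Williams [9] and Chen [10]. Saha, Xu and Ye [11] recently carried it out in number fields of large degree. Those works reduce from Boolean orthogonal vectors through residues modulo primes or prime ideals. We instead round real vectors and use the trace.

### 3.2 Lower Bounds

Write $\nu=N^{-1/1000}$. We have not optimized the constants.

**Theorem 2.** *Let $N$ be sufficiently large and $\nu\le\gamma\le10^{-3}$. There are a set $X$ of $N$ unit vectors and a random labeling $S$ of $X$ with the following property. For every $\phi:X\to\mathbb R^D$ and every $\varepsilon\in[\nu,1/2]$, with probability at least $1-N^{-1/2}$, the labeling is $(\gamma,\nu)$-rankable and:*

*(a) if $D\log(D/\varepsilon)\le c\gamma^{-2}\log N$, every unimodal ranker has $\mathrm{Top}<\varepsilon$;*

*(b) if $D\log(1/\varepsilon)\le c\gamma^{-2}\log N$, every linear ranker has $\mathrm{Top}<\varepsilon$;*

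*(c) if $D\le c\gamma^{-2}\log N$, every linear ranker has $\mathcal L^\ell\ge1-\nu$.*

*Parts (a) and (b) remain true if a positive counts as being at the top whenever fewer than $N^{3/4}$ negatives score at least as high.*

The map $\phi$ may depend on all of $X$, and by conditioning it may also be random. The theorem therefore covers Nyström features, random Fourier features and unsupervised representations. The same data are rankable with margin $\gamma/\sqrt e$ under the kernel $e^{-\|x-x'\|^2/2}$, whose expansion on the unit sphere has linear term $e^{-1}x^\top x'$. The theorem does not cover features selected using the labels.

Its last sentence addresses the relaxed criterion of [1, Theorem 3], which lets a fraction $\delta=O(\sqrt{\log m/n})$ of the negatives outrank a positive. Since $\delta n\ll N^{3/4}$, this relaxation does not evade the lower bounds.

### 3.3 Dimension and Computational Complexity

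Table 1 combines these results, with
$$
K=\frac{\log N}{\gamma^2\log(1/\varepsilon)} .
$$

| Ranker and goal | Features necessary | Features sufficient |
|---|---|---|
| Unimodal, $\mathrm{Top}\ge\varepsilon$ | $\Omega(K/\log K)$, and $\Omega(K)$ if $\varepsilon\le1/K$ | $O(K\log K)$ |
| Linear, $\mathrm{Top}\ge\varepsilon$ | $\Omega(K)$ | $O(\min\{K^2\log^2K,\ \gamma^{-2}\log N\})$ |
| Linear, $\mathcal L^\ell<1-\varepsilon$ | $\Omega(\gamma^{-2}\log N)$ | $O(\gamma^{-2}\log N)$ |

*Table 1: Worst-case number of features for $(\gamma,\nu)$-rankable data, in the range of Theorem 2.*

For fixed $\gamma$, a bounded dimension suffices exactly when $\varepsilon$ is polynomially small in $N$. This holds for both classes of rankers. For constant $\varepsilon$, the bounds for linear rankers match up to a constant factor.

The last row concerns TopPush itself. On dense features chosen without labels, its $\Theta(ND)$ iteration must cost $\Omega(\gamma^{-2}N\log N)$ in the worst case before the loss can fall below $1-\nu$. Moreover, take $\alpha<1/1000$ and apply Theorem 1 to the data of Theorem 2. A linear ranker on boundedly many features then has accuracy about $N^{-\alpha}$, while the inequality $\mathrm{Top}\ge1-\mathcal L^\ell$ certifies at most $N^{-1/1000}$ for any linear ranker on those features.

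## 4 Proofs and Technical Details

Section 4.1 proves Theorem 1. Sections 4.2 to 4.4 develop the tools for Theorem 2, which is proved in Section 4.5. We write $\circ$ for the coordinatewise product.

### 4.1 Proof of Theorem 1

The following lemma collects known facts. The argument for (iii) is as in [14].

**Lemma 1.** *There is an absolute constant $\Delta\ge1$ such that, for every power of two $J\ge2$, some lattice $\Lambda\subset\mathbb R^J$ satisfies:*

*(i) $z\circ z'\in\Lambda$ for all $z,z'\in\Lambda$;*

*(ii) $\prod_{s=1}^J|z_s|\ge1$ for all nonzero $z\in\Lambda$;*

*(iii) every point of $\mathbb R^J$ is within Euclidean distance $\Delta\sqrt J$ of $\Lambda$.*

**Proof.** By the Golod–Shafarevich theorem, some real quadratic field has an infinite tower of totally real unramified Galois 2-extensions [12]. A finite 2-group has subgroups of every index dividing its order, and unramified extensions preserve the root discriminant. Hence, for each $J$, there is a totally real field of degree $J$ and discriminant $\Delta^J$, with $\Delta$ fixed.

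Let $\Lambda$ be the image of its ring of integers under the $J$ real embeddings. Then (i) is clear, and (ii) holds because the norm of a nonzero algebraic integer is a nonzero integer.

The dual lattice is the image of the inverse different, whose nonzero elements have norm at least $\Delta^{-J}$ in absolute value. By the AM–GM inequality, they have length at least $\sqrt J/\Delta$. Banaszczyk's theorem [13] bounds the covering radius times the length of a shortest nonzero dual vector by $J/2$. This gives (iii). $\square$

**Proof of Theorem 1.** If $D\ge k_0$, use Proposition 1 and take $t$ larger than all the scores. Otherwise, let $J$ be the least power of two with $DJ\ge k_0$, so that $2\le J\le2k_0/D$. Draw $A$ as in Proposition 1 with $k=DJ$, and put
$$
Q=40\Delta\sqrt{DJ}/\gamma .
$$
Let $a(x)=(a^1(x),\dots,a^D(x))$ be a point of $\Lambda^D$ nearest to $QAx$. The feature map keeps the first coordinate of each block:
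$$
\phi(x)=\big(a^1(x)_1,\dots,a^D(x)_1\big).
$$

Let $w$ witness that $S$ is rankable, and assume (1). Let $b=(b^1,\dots,b^D)$ be a point of $\Lambda^D$ nearest to $QAw$. By (iii), $a(x)/Q$ and $b/Q$ are within $\gamma/40$ of $Ax$ and $Aw$, respectively. Hence, for $x\in X$,
$$
\big|Q^{-2}\,b^\top a(x)-w^\top x\big|\le\frac\gamma8+\frac{4\gamma}{40}+\frac{\gamma^2}{1600}\le\frac\gamma4 . \tag{2}
$$
Define $z(x)=\sum_{i=1}^D a^i(x)\circ b^i$, which lies in $\Lambda$ by (i). Its coordinates sum to $b^\top a(x)$. By (2), a safe positive and a negative never have the same value of $z$.

We next count these values. By the Cauchy–Schwarz inequality,
$$
\|z(x)\|_1\le\|a(x)\|\,\|b\|\le9Q^2=RJ,\qquad R:=14400\,\Delta^2D/\gamma^2 .
$$
By (ii) and AM–GM, distinct lattice points are at $\ell_1$ distance at least $J$. Comparing volumes of $\ell_1$ balls shows that $z$ takes at most $(2R+1)^J$ values on $X$. Therefore some value $z^*$ is shared by at least $(1-\eta)m(2R+1)^{-J}$ safe positives, and by no negative.

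Take $v=(b^1_1,\dots,b^D_1)$ and $t=z^*_1$. Then $v^\top\phi(x)-t$ is the first coordinate of $z(x)-z^*$. By (ii), it vanishes only if $z(x)=z^*$. So $f$ is zero on the chosen positives and strictly negative on all negatives. Finally, $D\ge\gamma^{-2}\ge4$ gives
$$
J\log(2R+1)=O\!\left(\frac{k_0\log D}{D}\right)=O\!\left(\frac{\log N\,\log D}{\gamma^2D}\right). \qquad\square
$$

**Remark on precision.** A nonzero difference $z(x)-z^*$ has $\ell_1$ norm at most $2RJ$. By (ii) and AM–GM, its first coordinate has absolute value at least $(4R)^{-J}$. The entries of $\phi(x)$ and $v$ have absolute value at most $\sqrt{RJ}$. Rounding $\phi$, $v$ and $t$ to $O(J\log R)$ bits thus changes $v^\top\phi(x)-t$ by less than half of this gap, and the chosen positives stay at the top.

### 4.2 The Hard Instance

We use the standard approximation theorem [15]: for a set system of VC dimension at most $k$, any distribution and any $M$, there is a sample of $M$ points on which every set has frequency within $C\sqrt{k/M}$ of its probability.

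Set
$$
\tau=\frac{\sqrt{\log N}}{10},\qquad d=\left\lfloor\frac{\tau^2}{4\gamma^2}\right\rfloor .
$$
For large $N$, we have $2400\log N\le d\le N^{0.003}$. A cap at height $t$ on the unit sphere of $\mathbb R^d$ has measure at most $e^{-dt^2/2}$. Applying the approximation theorem to halfspaces gives unit vectors $x_1,\dots,x_N$ such that, for all $u\ne0$ and $t>0$,
$$
\frac1N\,\#\{j:u^\top x_j\ge t\}\le\exp\!\left(-\frac{dt^2}{2\|u\|^2}\right)+N^{-0.4}. \tag{3}
$$
These vectors form $X$. To label them, draw $g\sim\mathcal N(0,I_d)$ and declare $x_j$ negative exactly when $g^\top x_j\ge2\tau$.

With probability at least $1-e^{-d/2}$ we have $\|g\|\le2\sqrt d$. In that case (3) gives
$$
n\le2N^{0.995},\qquad m\ge N/2,\qquad \#\{j:g^\top x_j\ge\tau\}\le2N^{1-1/800}\le\nu m. \tag{4}
$$
The vector $w=-g/\|g\|$ puts all positives above all negatives. A positive with $g^\top x<\tau$ has margin at least $\tau/(2\sqrt d)\ge\gamma$. Thus $S$ is $(\gamma,\nu)$-rankable provided that $n\ge1$, which Lemma 3 will ensure.

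### 4.3 Localization with a Fixed Mean

The next lemma reveals almost all of a Gaussian vector while leaving $k$ prescribed expectations nearly unchanged. It is a discrete form of Eldan's stochastic localization [16] with frozen directions, a device used by Klartag [17].

**Lemma 2.** *Let $M:\mathbb R^d\to\mathbb R^k$ be smooth and bounded, with bounded first and second derivatives, and let $\zeta>0$. One can construct $g\sim\mathcal N(0,I_d)$ and a $\sigma$-field $\mathcal G$ such that, given $\mathcal G$, the law of $g$ is $\mathcal N(a,\Sigma)$ with $\Sigma\preceq I$ and $\operatorname{tr}\Sigma\le k$, and*
$$
\mathbb E\,\big\|\mathbb E[M(g)\mid\mathcal G]-\mathbb EM(g)\big\|^2\le\zeta .
$$

**Proof.** Let $\xi_i,\xi_i'$, for $1\le i\le T$, be independent $\mathcal N(0,I/T)$ vectors, and let $\mathcal G_i=\sigma(\xi_1,\dots,\xi_i)$. We recursively define $\mathcal G_{i-1}$-measurable orthogonal projections $P_i$. Write
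$$
a_i=\sum_{s\le i}(I-P_s)\xi_s,\qquad \Sigma_i=\frac1T\sum_{s\le i}P_s .
$$
Let $U_i(y)$ be the average of $M$ under $\mathcal N\big(a_{i-1}+y,\ \Sigma_{i-1}+(1-i/T)I\big)$. Let $P_i$ project onto the row space of the Jacobian $\nabla U_i(0)$, so that its rank is at most $k$. Put
$$
y_i=(I-P_i)\xi_i+P_i\xi_i',\qquad g=\sum_{i=1}^Ty_i .
$$
Given all the variables with index below $i$, the vector $y_i$ is $\mathcal N(0,I/T)$. Hence $g$ is standard Gaussian, and its law given $\mathcal G_i$ is $\mathcal N(a_i,\Sigma_i+(1-i/T)I)$. So $\mathcal G=\mathcal G_T$ gives a conditional law of the required form.

The martingale $M_i=\mathbb E[M(g)\mid\mathcal G_i]$ satisfies $M_i=\mathbb E[U_i(y_i)\mid\mathcal G_i]$. By Taylor's theorem,
$$
\|U_i(y_i)-U_i(0)-\nabla U_i(0)y_i\|\le B\|y_i\|^2,
$$
where $B$ depends only on $M$. The linear term equals $\nabla U_i(0)\xi_i'$, which has mean zero given $\mathcal G_i$. Since $U_i(0)$ is $\mathcal G_{i-1}$-measurable,
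$$
\mathbb E\|M_i-M_{i-1}\|^2\le\mathbb E\|M_i-U_i(0)\|^2\le B^2\,\mathbb E\|y_i\|^4\le3B^2d^2/T^2 .
$$
Summing over $i$ gives $\mathbb E\|M_T-M_0\|^2\le3B^2d^2/T$. Take $T$ large. $\square$

Call a vector $f\in\mathbb R^N$ **spread** if $\sum_jf_j\ge N^{0.9}\max_jf_j>0$.

**Lemma 3.** *Let $V\subseteq\mathbb R^N$ be a fixed subspace of dimension $k\le d/3600$. With probability at least $1-2e^{-d/1800}$ over the labeling, every spread $f\in V$ has $f_j>0$ for at least $N^{3/4}$ negatives $x_j$.*

**Proof.** Normalize each spread $f$ so that $\max_jf_j=1$. Then $\|f\|\le\|f\|_1\le2N$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to zero on $(-\infty,3\tau]$ and to one on $[4\tau,\infty)$. Let $M(y)$ be the orthogonal projection of the vector $\big(\chi(y^\top x_j)/N\big)_j$ onto $V$, and set
$$
u_f(y)=f^\top M(y)=\frac1N\sum_jf_j\,\chi(y^\top x_j)\le1 .
$$
Each $g^\top x_j$ is standard normal. So $\mathbb E\chi(g^\top x_j)$ does not depend on $j$, and it is at least $e^{-10\tau^2}=N^{-0.1}$. Therefore $\mathbb Eu_f(g)\ge\beta:=N^{-0.2}$.

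Apply Lemma 2 to $M$ with $\zeta$ sufficiently small. By Markov's inequality, except with probability $e^{-d/1800}$,
$$
\mathbb E[u_f(g)\mid\mathcal G]\ge3\beta/4\quad\text{for all normalized spread }f\in V. \tag{5}
$$
Since $\sqrt{\operatorname{tr}\Sigma}\le\sqrt d/60$ and $\Sigma\preceq I$, Gaussian concentration gives
$$
\Pr\big(\|g-a\|>\sqrt d/20\ \big|\ \mathcal G\big)\le e^{-d/1800}<\beta/4. \tag{6}
$$

Suppose that (5) holds and that $\|g-a\|\le\sqrt d/20$. This event has the claimed probability. Fix $f$. By (5), (6) and $u_f\le1$, some $y$ with $\|y-a\|\le\sqrt d/20$ has $u_f(y)\ge\beta/2$. Thus at least $N^{0.8}/2$ indices satisfy both $f_j>0$ and $y^\top x_j>3\tau$.

Since $\|y-g\|\le\sqrt d/10$, (3) shows that at most $N(e^{-50\tau^2}+N^{-0.4})\le2N^{0.6}$ indices have $(y-g)^\top x_j\ge\tau$. After removing them, at least $N^{3/4}$ indices remain. Each has $f_j>0$ and $g^\top x_j>2\tau$. $\square$

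### 4.4 Reweighting the Instances

Scores computed from arbitrary features can vary over many orders of magnitude, so they need not be spread. The next lemma corrects this with a short list of reweightings. Its second step adapts the leverage-score reweighting of Cohen et al. [18].

**Lemma 4.** *Let $V\subseteq\mathbb R^N$ be a subspace of dimension at most $k$, and let $\theta>0$. Let $F\subset V$ be a finite nonempty set such that every vector in its convex hull has at least $\theta N$ positive coordinates. There is a set $W$ of at most $9^k$ nonnegative vectors such that, for each $f\in F$, some $s\in W$ satisfies*
$$
\sum_js_jf_j\ \ge\ \frac{\theta N}{16k^2}\,\max_js_jf_j\ >\ 0 .
$$

**Proof.** *Step 1: disjoint groups.* Suppose that fewer than $\theta N$ indices have been used so far. Every vector in the convex hull of $F$ is positive at some unused index. By the minimax theorem, some nonnegative vector $p$ supported on unused indices has $p^\top f>0$ for all $f\in F$. By Carathéodory's theorem for cones, applied in the dual space of $V$, we may take its support to have size at most $k$.

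Repeating this gives nonnegative vectors $p^1,\dots,p^G$ with disjoint supports, where $G\ge\theta N/k$ and $(p^i)^\top f>0$ for all $i$ and all $f\in F$.

*Step 2: balancing the groups.* Define seminorms $|f|_i=\sum_jp^i_j|f_j|$ and $\|f\|_t=\sum_it_i|f|_i$ on $V$. We find a nonzero $t\in[0,1]^G$ such that
$$
t_i|f|_i\le\frac{4k}G\,\|f\|_t\quad\text{for all }i\text{ and all }f\in V. \tag{7}
$$
For $t$ with positive entries, let $\sigma_i$ be the supremum of $t_i|f|_i/\|f\|_t$ over $\|f\|_t>0$. Take an Auerbach basis $(e_r)$ of $V$ modulo the kernel of $\|\cdot\|_t$. Its vectors have norm one, and the coefficients of any $f$ are at most $\|f\|_t$ in absolute value. Thus $\sigma_i\le\sum_rt_i|e_r|_i$, and so $\sum_i\sigma_i\le k$.

Start from $t=(1,\dots,1)$, visit the indices cyclically forever, and halve $t_i$ whenever $\sigma_i>4k/G$. Halving $t_i$ reduces $\sigma_i$ by at most a factor of two and does not reduce any other $\sigma_{i'}$. An index that has ever been halved therefore keeps $\sigma_i>2k/G$. Hence fewer than $G/2$ indices are ever halved, and $t$ decreases to a nonzero limit.

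If $t_i$ tends to zero, (7) is trivial for $i$ in the limit. Otherwise $t_i$ is halved finitely often, so (7) holds for $i$ at all its later visits, and hence in the limit.

*Step 3: a net.* Put $p=\sum_it_ip^i$, so that $\|f\|_t=\sum_jp_j|f_j|$. Modulo its kernel, the unit sphere of this seminorm has a $1/4$-net of size at most $9^k$. For each net point $f'$, put the vector with entries $s_j=p_j\,\mathbb I(f'_j>0)$ into $W$.

Let $f\in F$. Since $p^\top f>0$, we may scale $f$ so that $\|f\|_t=1$, and then $\sum_jp_j[f_j]_+\ge1/2$. Choose a net point $f'$ within $1/4$ of $f$. Wherever $\mathbb I(f_j>0)\ne\mathbb I(f'_j>0)$, we have $|f_j|\le|f_j-f'_j|$. Therefore
$$
\sum_js_jf_j\ \ge\ \sum_jp_j[f_j]_+-\|f-f'\|_t\ \ge\ \frac14 .
$$
By (7) and the disjointness of the supports, $s_jf_j\le4k/G\le4k^2/(\theta N)$ for every $j$. $\square$

If $\theta\ge\nu/4$ and $k\le d/3600$, then $\theta N/(16k^2)\ge N^{0.9}$, so $s\circ f$ is spread. Applying Lemma 3 to each subspace $s\circ V$, for $s\in W$, gives the following.

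**Lemma 5.** *Let $V$ and $F$ be fixed and as in Lemma 4, with $\theta\ge\nu/4$ and $k\le d/3600$. With probability at least $1-2\cdot9^ke^{-d/1800}$, every $f\in F$ is positive on at least $N^{3/4}$ negatives.*

### 4.5 Proof of Theorem 2

Lemma 3, applied to the constant vectors, gives $n\ge N^{3/4}$ except with probability $2e^{-d/1800}$. We work on the event that this holds and that $\|g\|\le2\sqrt d$. Then (4) holds and $S$ is rankable.

Fix $\phi$, put $k=D+1$, and let
$$
V=\big\{(v^\top\phi(x_j)-b)_{j\le N}:\ v\in\mathbb R^D,\ b\in\mathbb R\big\}.
$$
Since $d=\Theta(\gamma^{-2}\log N)$, the hypothesis of each part implies $k\le d/3600$ when $c$ is small.

For (a) and (b) we prove the relaxed versions, which are stronger. Given a ranker, let $b$ be its $\lceil N^{3/4}\rceil$-th highest negative score. If its relaxed accuracy is at least $\varepsilon$, then the set of instances scoring above $b$ has at least $\varepsilon N/2$ members and contains fewer than $N^{3/4}$ negatives. It suffices to rule out such a set.

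**Part (a).** We combine rectangles with isoperimetry, as in the sign-rank bounds surveyed in [8]. The container lemma of Braverman, Kol, Moran and Saxena [19, Theorem 2.6], after taking complements, states the following. For $N$ points in $\mathbb R^D$ and $0<\theta\le1/2$, there is a family of $(D/\theta)^{O(D)}$ subsets such that the set of points in any halfspace contains a member of the family and exceeds it by at most $\theta N$ points. Repeated points cause no difficulty, since every subset cut out by a halfspace is still cut out after a small perturbation.

Apply this to $\phi(X)$ with $\theta=\varepsilon/8$. A superlevel set of a unimodal ranker is cut out by two halfspaces. If it has at least $\varepsilon N/2$ points, it contains an intersection $B$ of two members of the family with $|B|\ge\varepsilon N/4\ge N^{0.9}$.

The indicator vector of each such $B$ is spread. By Lemma 3 and a union bound, every such $B$ contains at least $N^{3/4}$ negatives, except with probability
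$$
(D/\varepsilon)^{O(D)}\,e^{-d/1800}\le e^{-d/3600},
$$
provided that $c$ is small.

**Part (b).** The sets $P(f)=\{j:f_j>0\}$, for $f\in V$, have VC dimension at most $k$. Take a sample $T$ of $O(k/\varepsilon^2)$ indices on which each $P(f)$ has frequency within $\varepsilon/8$ of $|P(f)|/N$.

Choose one representative $f$ for each set $P(f)$ of size at least $\varepsilon N/2$, and group the representatives according to $P(f)\cap T$. By Sauer's lemma there are $(1/\varepsilon)^{O(k)}$ groups.

All members of a group are positive on a common subset of $T$ of frequency at least $3\varepsilon/8$. Every convex combination of them is also positive there, and so has at least $\varepsilon N/4$ positive coordinates. Lemma 5 thus applies to each group. Every $P(f)$ of size at least $\varepsilon N/2$ then contains at least $N^{3/4}$ negatives, except with probability
$$
(1/\varepsilon)^{O(k)}\,e^{-d/1800}\le e^{-d/3600}.
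$$

**Part (c).** Consider all labelings $S'$ of $X$ that have between $1$ and $2N^{0.995}$ negatives and admit a linear ranker with $\mathcal L^\ell<1-\nu$. For each one, choose such a ranker and subtract its highest negative score. This gives $f\in V$ with
$$
f_j\le0\ \text{ on }S'_-,\qquad\sum_{x_j\in S'_+}[1-f_j]_+^2\le(1-\nu)N .
$$
Let $F$ be the finite set of these vectors. It does not depend on $g$, and if it is empty we are done.

By Carathéodory's theorem, any $f$ in the convex hull of $F$ is a convex combination of at most $k+1$ members. Let $U$ be the set of indices that are negative in at least one of their labelings. Then $|U|\le2(k+1)N^{0.995}\le\nu N/2$. By convexity,
$$
\sum_{j\notin U}[1-f_j]_+^2\le(1-\nu)N .
$$
Each index with $f_j\le0$ contributes at least one to this sum. Hence $f$ has at least $\nu N-|U|\ge\nu N/2$ positive coordinates.

Lemma 5 therefore applies to the whole of $F$ at once, which is why no factor $\log(1/\varepsilon)$ appears. Except with probability $2\cdot9^ke^{-d/1800}\le e^{-d/3600}$, every member of $F$ is positive on some negative of $S$. So $S$ is not among the labelings $S'$. Since it satisfies (4), it admits no linear ranker with loss below $1-\nu$.

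The total failure probability is at most $6e^{-d/3600}\le6N^{-2/3}\le N^{-1/2}$. $\square$

## 5 Conclusion and Future Work

We have studied how many features, chosen without labels, are needed to rank positives at the top. For unimodal rankers the answer is $K=\log N/(\gamma^2\log(1/\varepsilon))$ up to a factor of order $\log K$. For linear rankers with a fixed margin, a bounded dimension suffices exactly when $\varepsilon$ is polynomially small. For the TopPush loss, random projection is optimal up to a constant factor even if one asks only for a slight improvement over the zero ranker.

Two questions remain open. First, for linear rankers and small $\varepsilon$, we have not closed the gap between $K$ and roughly $K^2$, which comes from writing an equation as a halfspace. Second, Theorem 1 builds its ranker from a good direction in the original space. It would be useful to have a training criterion that finds such a ranker from the compressed features alone, in linear time.
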